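# Saturated E-Optimal Design Has a Superlinear Integrality Gap over the Complex Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study E-optimal experimental design when the number of measurements equals the dimension $d$. The integrality gap of the standard convex relaxation is known to lie between $d$ and $d^2$. A linear gap would follow from the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin that every $n\times d$ matrix with orthonormal columns has a square submatrix whose inverse has norm at most $\sqrt n$. We prove that for complex features both linear bounds fail by a polynomial factor. The integrality gap is at least $\frac12 d^{\log_3 4}\ge\frac12 d^{1.26}$, and the smallest inverse norm can exceed a constant times $n^{0.63}$. The instance is an explicit set of columns of the discrete Fourier matrix. It also improves the lower bounds for Nyström approximation and column subset selection in the spectral norm. For real features we prove a sharp inequality showing that no recursion of the same kind can give a polynomial violation. The real conjecture itself remains open.

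## 1 Introduction

Optimal experimental design selects a few feature vectors at which to measure an unknown linear model (Pukelsheim, 2006). The usual method solves a convex program for a fractional design and then rounds it. For the E-criterion, which is the smallest eigenvalue of the information matrix, rounding loses only a factor $1+\varepsilon$ once the budget is of order $d/\varepsilon^2$ (Allen-Zhu et al., 2021).

Much less is known about *saturated* designs, whose budget is exactly $d$. Lau, Wang and Zhou (2024) round with a loss of order $d^2$. They note that the best known integrality gap is $d$, and they ask to close this gap.

The question has an older form. Goreinov, Tyrtyshnikov and Zamarashkin (1997) showed that every $n\times d$ matrix $U$ with orthonormal columns has $d$ rows $S$ with $\|U_S^{-1}\|^2\le d(n-d)+1$. They conjectured that $n$ suffices. Their conjecture, even up to a constant, would make the integrality gap linear. The same quantity controls rank-revealing factorizations (Hong and Pan, 1992) and empirical interpolation (Drmač and Gugercin, 2016).

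Both questions were posed for real vectors, but the quadratic upper bounds hold equally over $\mathbb C$. Complex features occur in Fourier regression and whenever a measurement records both amplitude and phase. A $4\times2$ example shows that the constant $1$ in the conjecture fails over $\mathbb C$ (Nesterenko, 2023; 2024). That example does not determine the order of growth.

> *Is the rounding loss of saturated designs with complex features linear in the dimension, at least up to logarithmic factors?*

We show that it is not.

**Our Contributions.** Write $\gamma=\log_3(4/3)=0.2618\ldots$

- **An explicit Fourier counterexample.** For $n=3^h$ we give $(n-1)/2$ columns of the unitary Fourier matrix for which every square row submatrix satisfies $\|U_S^{-1}\|^2\ge\frac58 n^{1+\gamma}$. The exponent is exact for this family (Theorem 1).

- **A superlinear integrality gap.** In every dimension, the gap over $\mathbb C$ is at least $\frac12d^{1+\gamma}$ (Theorem 2). Hence no rounding argument that is valid over both fields can achieve a loss of $O(d)$.

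- **Lower bounds for low-rank approximation.** The best choice of $k$ Nyström landmarks can lose a factor $\Omega(n\min\{k,n-k\}^{\gamma})$ in the spectral norm. The same bound holds for the squared error of column subset selection (Theorem 2).

- **A separation between the two fields.** We prove a sharp width–length inequality for all real subspaces (Theorem 3). It implies that every real analogue of our recursion has a submatrix with $\|U_S^{-1}\|^2=O(n\log n)$.

**Table 1.** Worst-case bounds for saturated designs.

| Paper | Field | Type | $\min_S\Vert U_S^{-1}\Vert^2$ | Integrality gap |
|---|---|---|---|---|
| Goreinov et al. (1997), maximum volume | $\mathbb R,\mathbb C$ | upper | $d(n-d)+1$ | $d^2$ |
| Lau et al. (2024), polynomial time | $\mathbb R$ | upper | – | $O(d^2)$ |
| Conjecture of Goreinov et al. (1997) | $\mathbb R$ | upper | $n$ | $d$ |
| Earlier examples | $\mathbb R,\mathbb C$ | lower | $\Omega(n)$ | $\Omega(d)$ |
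| **This work** | $\mathbb C$ | lower | $\frac19n\min\{d,n-d\}^{\gamma}$ | $\frac12d^{1+\gamma}$ |

## 2 Related Work

Rounding methods for E-optimal design use regret minimization (Allen-Zhu et al., 2021) or interlacing polynomials (Lau et al., 2024). The latter builds on the restricted invertibility estimates of Marcus, Spielman and Srivastava (2022). With budget $k$ it loses a factor $(1-\sqrt{(d-1)/k})^{-2}$. For selecting $k$ out of $n$ columns, Deshpande and Rademacher (2010) bound the squared spectral loss by $(k+1)(n-k)$ and give a lower bound of order $n$. All earlier lower bounds that we know for these problems are linear.

The real conjecture has been proved for $4\times2$ matrices (Nesterenko, 2023) and for all matrices with two columns (Sengupta and Pautov, 2026). The complex $4\times2$ example consists of four equiangular lines, and it gives the value $3+\sqrt3$ in place of $4$. Up to scaling, this configuration is the building block of our construction.

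The closest idea comes from quantum query complexity. Reichardt and Špalek (2012) use cube roots of unity to build a span program for three-bit majority with witness size $2$. Its $h$-fold composition has witness size $2^h$ on $3^h$ inputs. The same growth rate drives our bound. We show that every nonsingular saturated design for our features is a consistent evaluation of such a formula, and that its two kinds of witnesses combine into a nearly null vector. The underlying function space also appears in harmonic analysis, as a space of analytic martingales on the ternary tree (Chao and Taibleson, 1973; Janson, 1977).

Theorem 3 extends to arbitrary real subspaces the width–length inequality for networks (Moore and Shannon, 1956; Duffin, 1962). Its proof uses the sign-preserving decomposition into elementary vectors (Rockafellar, 1969), which we reprove in the form needed.

## 3 Preliminaries

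### 3.1 Notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We write $U_S$ for the rows of $U$ indexed by $S$, and set $\|U_S^{-1}\|=\infty$ if $U_S$ is singular. Vectors are identified with functions on their index set, and $f|_S$ is the restriction of $f$ to $S$. We put $\omega=e^{2\pi i/3}$.

### 3.2 Problem Setting: Saturated E-Optimal Design

Let $x_1,\dots,x_n$ span $\mathbb F^d$, and put $V(w)=\sum_iw_ix_ix_i^*$. For a budget $k\ge d$, define

$$
\mathrm{OPT}_k=\max_{w\in\mathbb Z_{\ge0}^n,\ \sum_i w_i=k}\lambda_{\min}(V(w)),
\qquad
\mathrm{REL}_k=\max_{w\in\mathbb R_{\ge0}^n,\ \sum_i w_i=k}\lambda_{\min}(V(w)).
$$

The *integrality gap* $\mathrm{Gap}_{\mathbb F}(d,k)$ is the supremum of $\mathrm{REL}_k/\mathrm{OPT}_k$ over all instances. The corresponding matrix quantity is

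$$
t_{\mathbb F}(d,n)=\sup_{U\in\mathbb F^{n\times d},\ U^*U=I}\ \min_{|S|=d}\|U_S^{-1}\|.
$$

A bound $t_{\mathbb F}(d,n)^2\le Cn$ for all $n$ implies $\mathrm{Gap}_{\mathbb F}(d,d)\le Cd$. To see this, whiten a rational fractional design and repeat each vector in proportion to its weight.

**Full and Lean Sets.** Let $H\subseteq\mathbb F^n$ be a subspace, let $m$ be a nonzero linear functional on $H$, and put $L=\ker m$. A set $S$ of coordinates is

- *full* if the restriction map $H\to\mathbb F^S$ is bijective;
- *lean* if the restriction map $L\to\mathbb F^S$ is bijective.

The *cardinal function* of $i\in S$ equals $1$ at $i$ and $0$ on the rest of $S$. It is taken in $H$ when $S$ is full and in $L$ when $S$ is lean. We denote it by $\ell_i$.

Suppose the columns of $U$ form an orthonormal basis of $L$. Then $U_S$ is invertible exactly when $S$ is lean, and in that case

$$
\|U_S^{-1}\|^2=\max_{0\ne f\in L}\frac{\|f\|^2}{\|f|_S\|^2}\le\sum_{i\in S}\|\ell_i\|^2. \tag{1}
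$$

The inequality holds because the $\ell_i$ are the columns of $UU_S^{-1}$.

## 4 Construction: Ternary Fourier Features

Fix $h\ge0$ and put $n=3^h$. Define the frequency set

$$
\Xi_h=\{\xi\in\{1,\dots,n-1\}:\text{the lowest nonzero ternary digit of }\xi\text{ is }1\}.
$$

The map $\xi\mapsto n-\xi$ exchanges the values $1$ and $2$ of this digit. Hence $|\Xi_h|=d_h:=(3^h-1)/2$. Our matrix is

$$
U^{(h)}=\big(n^{-1/2}e^{2\pi i\xi t/n}\big)_{t\in\mathbb Z_n,\ \xi\in\Xi_h}.
$$

Its columns are orthonormal and its rows have equal norms. The design problem is to recover a signal with spectrum in $\Xi_h$ from $d_h$ noisy samples on the grid $\mathbb Z_n$.

Let $L_h$ be the column space of $U^{(h)}$, and let $H_h$ be spanned by $L_h$ and the constants. Let $m(f)$ be the mean of $f$, so that $L_h$ is the kernel of $m$ on $H_h$. In particular, $H_0=\mathbb C$ and $L_0=\{0\}$.

For $h\ge1$ we split the grid into residue classes modulo $3$. For $s\in\{0,1,2\}$ and $u\in\mathbb Z_{n/3}$, write

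$$
f_s(u)=f(s+3u),\qquad S_s=\{u:s+3u\in S\}.
$$

**A Small Case.** For $n=9$ we have $\Xi_2=\{1,3,4,7\}$. The space $L_2$ consists of the functions $f(s+3u)=c\,\omega^s+b_s\omega^u$. Take $S=\{1,2,3,6\}$, $c=1$ and $(b_0,b_1,b_2)=(\frac12,-\omega,-\omega^2)$. Then $\|f\|^2=63/4$ and $\|f|_S\|^2=3/2$. The ratio is $10.5$, which already exceeds $n$.

## 5 Lower Bound Analysis

### 5.1 Worst-Case Conditioning and Rounding Loss

**Theorem 1 (Conditioning of ternary Fourier features).** *Let $h\ge1$, $n=3^h$ and $U=U^{(h)}$. Then*

$$
\frac58\,n^{\log_34}+\frac12\ \le\ \min_{|S|=d_h}\|U_S^{-1}\|^2\ \le\ 2\,n^{\log_34}.
$$

**Theorem 2 (Bounds for all sizes).**

*(a) For all $1\le d<n$,*
$$
t_{\mathbb C}(d,n)^2\ge\tfrac19\,n\min\{d,n-d\}^\gamma.
$$

*(b) For all $1\le d\le k<2d$,*
$$
\mathrm{Gap}_{\mathbb C}(d,k)\ge\frac12\cdot\frac{k}{k-d+1}\left(\frac d{k-d+1}\right)^{\gamma}.
$$
*In particular, $\mathrm{Gap}_{\mathbb C}(d,d)\ge\frac12d^{\log_34}$.*

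*(c) For all $1\le k<n$, there is a positive definite $K\in\mathbb C^{n\times n}$ such that every set $S$ of size $k$ satisfies*
$$
\|K-K_{:,S}K_{S,S}^{-1}K_{S,:}\|\ge\tfrac1{10}\,n\min\{k,n-k\}^\gamma\,\lambda_{k+1}(K),
$$
*where $\lambda_{k+1}(K)$ is the $(k+1)$-th largest eigenvalue.*

**Discussion of Theorems 1 and 2.** The lower bounds apply to every subset, so they hold regardless of running time. Part (a) rules out a complex version of the conjecture with any constant or polylogarithmic factor. Part (b) shows that the complex rounding exponent lies in $[\log_34,\,2]$. We do not determine its exact value.

Part (c) also covers column subset selection. Put $A=K^{1/2}$, and let $P_S$ project onto the span of the columns of $A$ indexed by $S$. The left side of (c) equals $\|A-P_SA\|^2$, and $\lambda_{k+1}(K)=\sigma_{k+1}(A)^2$.

### 5.2 Proof Sketch of Theorem 1

The lower bound rests on three lemmas. Complete proofs are in the Appendix.

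**Lemma 1 (Self-similarity).** *Let $h\ge1$. A function $f$ belongs to $H_h$ if and only if $f_0,f_1,f_2\in H_{h-1}$ and there are $a,b\in\mathbb C$ with*
$$
m(f_s)=a+b\,\omega^s\qquad(s=0,1,2).
$$
*In that case $m(f)=a$.*

The three residue classes therefore interact only through their means, which form an equilateral triangle. This leaves very few ways to allocate a saturated design.

**Lemma 2 (Majority rule).** *Let $h\ge1$. If $S$ is lean, then one of $S_0,S_1,S_2$ is full and the other two are lean. If $S$ is full, then two of them are full and the third is lean.*

So every nonsingular design mixes full and lean parts at every scale. A lean part can hide a large function, and a full part sees little of a suitable function with the same mean.

**Lemma 3 (Witnesses).** *Let $h\ge0$ and $S\subseteq\mathbb Z_{3^h}$.*

*(a) If $S$ is lean, there is $g\in H_h$ with*
$$
m(g)=1,\qquad g|_S=0,\qquad\|g\|^2=6^h.
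$$

*(b) If $S$ is full, there is $\psi\in H_h$ with*
$$
m(\psi)=1,\qquad\|\psi|_S\|^2=(3/2)^h,\qquad\|\psi\|^2=\tfrac12\big(6^h+(3/2)^h\big).
$$

Given a lean set, we place these witnesses on its three parts with phases $1,\omega,\omega^2$. The result lies in $L_h$. Its total energy is of order $6^h$, while its sampled energy is of order $(3/2)^h$. The ratio grows by a factor of $4$ per level, whereas the size of the grid grows by a factor of $3$.

## 6 Why Does the Construction Need Complex Numbers?

Consider a general pair $(H,m)$ as in Section 3.2. For a full set $S$, put

$$
R(S)=\sum_{i\in S}|m(\ell_i)|^2.
$$

This is the variance of the least squares estimate of $m(f)$ from samples on $S$ with independent unit-variance noise. For a lean set $S$, put

$$
C(S)=\|g\|^2,
$$

where $g\in H$ is the unique function with $g|_S=0$ and $m(g)=1$.

In our construction, Lemma 3 gives $C(S)=6^h$ for every lean set. By Cauchy–Schwarz, it also gives $R(S)\ge(2/3)^h$ for every full set. The product is therefore at least $4^h=n^{\log_34}$. This cannot happen over the reals.

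**Theorem 3 (Real width–length inequality).** *For every subspace $H\subseteq\mathbb R^n$ and every nonzero linear functional $m$ on $H$,*
$$
\min_{S\text{ full}}R(S)\ \cdot\ \min_{S\text{ lean}}C(S)\ \le\ n.
$$

Equality holds when $H=\mathbb R^n$ and $m$ is the sum of the coordinates.

Theorem 3 limits every real recursion of the form in Lemma 1. A *rule* is a nonzero subspace $W\subset\mathbb F^N$ whose vectors have zero sum. Put $H_0^W=\mathbb F$. Let $H_h^W$ consist of the $N$-tuples of functions in $H_{h-1}^W$ whose vector of means lies in $W\oplus\mathbb F\mathbf 1$. Let $L_h^W$ be its mean-zero subspace. By Lemma 1, our construction is the rule $W=\operatorname{span}\{(1,\omega,\omega^2)\}$.

**Corollary 1.** *Fix a real rule $W\subset\mathbb R^N$. Let $h\ge1$ and $n=N^h$, and let the columns of $U$ be an orthonormal basis of $L_h^W$. Then*
$$
\min_S\|U_S^{-1}\|^2\le C_W\,n\log n,
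$$
*where $C_W$ depends only on $W$.*

## 7 Conclusion

Saturated E-optimal design with complex features has an integrality gap of at least $\frac12d^{\log_34}$, and a gap of this order already occurs in Fourier regression. The complex form of the Goreinov–Tyrtyshnikov–Zamarashkin conjecture thus fails by a polynomial factor. The exact complex exponent and the real conjecture remain open. Our results constrain both approaches to the real case: a proof must use a property that fails over $\mathbb C$, and a polynomial counterexample cannot come from iterating a fixed real rule.

# Appendix

## A Proof of Lemma 1

Let $H'$ be the space of functions that satisfy the stated conditions. Such a function is specified by three elements of $L_{h-1}$ and the pair $(a,b)$. Since $d_h=3d_{h-1}+1$,

$$
\dim H'=3d_{h-1}+2=d_h+1=\dim H_h.
$$

It therefore suffices to show that $H_h\subseteq H'$. The constants belong to $H'$. For $f(t)=e^{2\pi i\xi t/n}$ with $\xi\in\Xi_h$, we have

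$$
f_s(u)=e^{2\pi i\xi s/n}\,e^{2\pi i\xi u/(n/3)}.
$$

If $\xi$ is not divisible by $n/3$, then $\xi\bmod(n/3)$ has the same lowest nonzero digit as $\xi$. It belongs to $\Xi_{h-1}$, so each $f_s$ lies in $L_{h-1}$. The conditions hold with $a=b=0$.

The only element of $\Xi_h$ divisible by $n/3$ is $n/3$ itself. For this frequency $f_s$ is the constant $\omega^s$, and the conditions hold with $a=0$ and $b=1$.

Finally, $m(f)=\frac13\sum_sm(f_s)=a$. ∎

## B Proof of Lemma 2

Let $S$ be full or lean, and fix $s$.

Restriction to $S$ is injective on $L_h$. By Lemma 1, any function in $L_{h-1}$, placed on class $s$ and extended by zero, belongs to $L_h$. Hence restriction to $S_s$ is injective on $L_{h-1}$.

Restriction from $H_h$ to $\mathbb C^S$ is surjective, and $f_s\in H_{h-1}$ for all $f\in H_h$. Hence restriction from $H_{h-1}$ to $\mathbb C^{S_s}$ is surjective.

It follows that $d_{h-1}\le|S_s|\le d_{h-1}+1$. If $|S_s|=d_{h-1}$, the injective map is bijective and $S_s$ is lean. Otherwise the surjective map is bijective and $S_s$ is full.

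The number of full parts is thus $|S|-3d_{h-1}$. This equals $1$ when $|S|=d_h$ and $2$ when $|S|=d_h+1$. ∎

## C Proof of Lemma 3

We use induction on $h$. For $h=0$, the lean set is empty and the full set is the single point. The constant function $1$ works in both cases.

Let $h\ge1$. By Lemma 2, each $S_s$ is lean or full. Let $v_s\in H_{h-1}$ be its witness, so that $m(v_s)=1$.

**(a)** Let $S$ be lean, and let $p$ be the index of its full part. Define

$$
g_s=(1-\omega^{s-p})\,v_s.
$$

By Lemma 1, $g\in H_h$ and $m(g)=1$. We have $g_p=0$, and the other two witnesses vanish on their sets. Thus $g|_S=0$. Since $|1-\omega^{\pm1}|^2=3$,

$$
\|g\|^2=2\cdot3\cdot6^{h-1}=6^h.
$$

**(b)** Let $S$ be full, and let $p$ be the index of its lean part. Define

$$
\psi_s=\big(1+\tfrac12\omega^{s-p}\big)\,v_s.
$$

By Lemma 1, $\psi\in H_h$ and $m(\psi)=1$. The coefficient has squared modulus $9/4$ for $s=p$ and $3/4$ otherwise. Since $v_p$ vanishes on $S_p$,

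$$
\|\psi|_S\|^2=2\cdot\tfrac34\cdot(3/2)^{h-1}=(3/2)^h.
$$

The total energy is

$$
\|\psi\|^2=\tfrac94\cdot6^{h-1}+2\cdot\tfrac34\cdot\tfrac12\big(6^{h-1}+(3/2)^{h-1}\big)=\tfrac12\big(6^h+(3/2)^h\big).\qquad∎
$$

## D Proof of Theorem 1

The upper bound uses one further lemma. We state it for a general rule because it also gives Corollary 1.

**Lemma 4.** *Let $W\subset\mathbb F^N$ be a rule. Let $T^+$ be a full set and $T^-$ a lean set for $H_1^W$, with cardinal functions $\beta_s^+$ and $\beta_s^-$. Put*
$$
\rho=R(T^+)\,C(T^-),\qquad c=\max_{\pm}\sum_{s\in T^\pm}\big(\|\beta_s^\pm\|^2-1\big).
$$
*Define $E_0=1$ and $E_h=NE_{h-1}+c\rho^{h-1}$. Then for every $h$, the space $H_h^W$ has a full set $S_h^+$ and a lean set $S_h^-$ with*
$$
R(S_h^+)=R(T^+)^h,\qquad C(S_h^-)=C(T^-)^h,\qquad\sum_{i\in S_h^\pm}\|\ell_i\|^2\le E_h.
$$

*Proof.* For $h=0$, take the single point and the empty set.

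For $h\ge1$, form $S_h^\pm$ by placing $S_{h-1}^+$ on the blocks in $T^\pm$ and $S_{h-1}^-$ on the other blocks. We have $\dim L_h^W=N\dim L_{h-1}^W+\dim W$. Hence $|S_h^-|=\dim L_h^W$ and $|S_h^+|=\dim H_h^W$. To show that these sets are lean and full, it suffices to construct their cardinal functions.

Let $g\in H_{h-1}^W$ have mean $1$ and vanish on $S_{h-1}^-$. By induction, $\|g\|^2=C(T^-)^{h-1}$.

*A point in a lean block.* Its cardinal function within the block has mean zero. Extend it by zero.

*A point in a full block $s\in T^\pm$.* Let $\ell$ be its cardinal function within the block, and put $\mu=m(\ell)$. Place $\ell$ on block $s$, zero on the other full blocks, and $\mu\,\beta_s^\pm(s')\,g$ on each lean block $s'$. The vector of block means is $\mu\beta_s^\pm$, so the function lies in the required space. Its mean is $\mu\,m(\beta_s^\pm)$, and its energy is

$$
\|\ell\|^2+|\mu|^2\big(\|\beta_s^\pm\|^2-1\big)\,C(T^-)^{h-1}.
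$$

Within each full block, the values $|\mu|^2$ sum to $R(T^+)^{h-1}$. Summing the energies over all points gives the bound $E_h$. Summing the squared moduli of the means gives $R(S_h^+)=R(T^+)^h$.

Finally, let $\bar g\in H_1^W$ have mean $1$ and vanish on $T^-$. The function with blocks $\bar g(s)\,g$ belongs to $H_h^W$, has mean $1$, and vanishes on $S_h^-$. Its energy is $C(T^-)^h$. ∎

*Proof of Theorem 1.* **Lower bound.** If $S$ is not lean, then $\|U_S^{-1}\|=\infty$. Otherwise Lemma 2 gives one full part and two lean parts. Let $v_0,v_1,v_2$ be their witnesses from Lemma 3, and define $f$ by $f_s=\omega^sv_s$. Lemma 1, with $a=0$ and $b=1$, shows that $f\in L_h$. Moreover,

$$
\|f|_S\|^2=(3/2)^{h-1},\qquad
\|f\|^2=2\cdot6^{h-1}+\tfrac12\big(6^{h-1}+(3/2)^{h-1}\big).
$$

By (1),

$$
\|U_S^{-1}\|^2\ge\tfrac52\cdot4^{h-1}+\tfrac12=\tfrac58\cdot4^h+\tfrac12.
$$

**Upper bound.** Apply Lemma 4 to $W=\operatorname{span}\{(1,\omega,\omega^2)\}$.

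For $T^-=\{0\}$, the cardinal function is $(1,\omega,\omega^2)$, and $C(T^-)=6$. For $T^+=\{0,1\}$, the cardinal functions are $(1,0,-\omega)$ and $(0,1,-\omega^2)$. Each has a mean of squared modulus $1/3$, so $R(T^+)=2/3$.

Thus $\rho=4$ and $c=2$. The recursion $E_h=3E_{h-1}+2\cdot4^{h-1}$ gives $E_h\le2\cdot4^h$. By (1), the set $S_h^-$ satisfies the upper bound.

Since $4^h=n^{\log_34}$, the theorem follows. ∎

## E Proof of Theorem 2

**(a)** We first show that $t_{\mathbb C}(d,n)=t_{\mathbb C}(n-d,n)$. Complete $U$ to a unitary matrix $[\,U\ \ Z\,]$. For $|S|=d$,

$$
U_SU_S^*+Z_SZ_S^*=I,\qquad Z_S^*Z_S+Z_{S^c}^*Z_{S^c}=I.
$$

Hence $\sigma_{\min}(U_S)^2=1-\|Z_S\|^2=\sigma_{\min}(Z_{S^c})^2$, which proves the symmetry. We may therefore assume $d\le n/2$.

If $d\le2$, take the direct sum of $I_{d-1}$ and a constant unit column with $n-d+1$ entries. Every invertible square submatrix has squared inverse norm $n-d+1>n/2\ge nd^\gamma/9$.

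If $d\ge3$, choose $h\ge1$ with $3^h\le d<3^{h+1}$, and put $r=\lfloor(n-d)/3^h\rfloor$. Since $n-d\ge3^h$,

$$
r\ge\frac{n-d}{2\cdot3^h}\ge\frac n{4\cdot3^h}.
$$

Repeat each row of $U^{(h)}$ exactly $r$ times and scale by $r^{-1/2}$. Take the direct sum with $I_{d-d_h}$. This uses $r3^h+d-d_h\le n$ rows, and we add zero rows to reach $n$. The resulting $n\times d$ matrix has orthonormal columns.

An invertible square submatrix must contain the whole identity block and copies of $d_h$ distinct rows of $U^{(h)}$. By Theorem 1, its squared inverse norm is at least

$$
\tfrac58\,r\,4^h\ \ge\ \tfrac5{32}\,n\,(4/3)^h\ \ge\ \tfrac{15}{128}\,n\,d^\gamma\ \ge\ \tfrac19\,n\,d^\gamma.
$$

Here we used $(4/3)^{h+1}=(3^{h+1})^\gamma>d^\gamma$.

**(b)** Put $j=k-d+1$, so that $1\le j\le d$. Let $h\ge1$ be the largest integer with $jd_h\le d$. Let $x_t$ be the conjugate transpose of row $t$ of $3^{h/2}U^{(h)}$. Then $3^{-h}\sum_tx_tx_t^*=I$. By Theorem 1, every design consisting of $d_h$ of these vectors has smallest eigenvalue at most $\frac85(3/4)^h$.

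Place $j$ copies of this family on orthogonal coordinate blocks of $\mathbb C^d$. For each of the remaining $e=d-jd_h$ coordinates, add one coordinate vector of length $M$.

*Fractional value.* Put $\lambda=k/(j+e/M^2)$. Give weight $\lambda3^{-h}$ to each block vector and weight $\lambda/M^2$ to each added vector. The weights sum to $k$, and the information matrix is $\lambda I$. Thus $\mathrm{REL}_k\ge\lambda$.

*Integral value.* A nonsingular design uses every added vector and at least $d_h$ vectors from each block. Only $j-1$ measurements remain, so some block receives exactly $d_h$. Thus $\mathrm{OPT}_k\le\frac85(3/4)^h$.

Letting $M\to\infty$ gives

$$
\mathrm{Gap}_{\mathbb C}(d,k)\ge\tfrac58\,(k/j)\,(4/3)^h.
$$

By the maximality of $h$, we have $3^{h+1}>2d/j$. Since $\gamma<1/2$,

$$
(4/3)^h=(3^h)^\gamma>(2/3)^\gamma(d/j)^\gamma>\tfrac45(d/j)^\gamma.
$$

Combining the last two displays proves (b).

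**(c)** Put $T=\frac19n\min\{k,n-k\}^\gamma$. The proof of (a) gives $Z\in\mathbb C^{n\times(n-k)}$ with orthonormal columns such that $\sigma_{\min}(Z_{S^c})^2\le1/T$ whenever $|S|=k$. Set

$$
\varepsilon=\frac1{9T},\qquad K=(ZZ^*+\varepsilon I)^{-1}.
$$

Then $\lambda_{k+1}(K)=1/(1+\varepsilon)<1$.

The residual $K-K_{:,S}K_{S,S}^{-1}K_{S,:}$ vanishes outside the block $S^c\times S^c$. On that block it is the Schur complement

$$
\big((K^{-1})_{S^c,S^c}\big)^{-1}=(Z_{S^c}Z_{S^c}^*+\varepsilon I)^{-1}.
$$

Its norm is at least $(1/T+\varepsilon)^{-1}=\frac9{10}T$, which proves (c). ∎

## F Proof of Theorem 3

Call a point $b$ of an affine subspace $\mathcal A\subseteq\mathbb R^n$ *basic* if no nonzero vector in the direction space of $\mathcal A$ is supported within the support of $b$. A basic point is determined by its support, so there are finitely many.

**Lemma 5.** *Let $w\in(0,\infty)^n$, and let $a$ minimize $\sum_iw_ia_i^2$ over $\mathcal A$. There is a random basic point $b$ of $\mathcal A$ with $\mathbb Eb_i=a_i$ and $\mathbb E|b_i|=|a_i|$ for every $i$.*

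*Proof.* Consider the polyhedron

$$
P=\{b\in\mathcal A:\ a_ib_i\ge0\text{ for all }i,\ \text{and }b_i=0\text{ whenever }a_i=0\}.
$$

By the optimality of $a$, every $b\in\mathcal A$ satisfies $\sum_iw_ia_ib_i=\sum_iw_ia_i^2$. Hence $P$ is bounded, and $a\in P$ is a convex combination of its vertices.

Each vertex $b$ is basic. Otherwise some direction $z\ne0$ is supported within the support of $b$, and $b\pm\varepsilon z\in P$ for small $\varepsilon$. The sign constraints in $P$ give $\mathbb E|b_i|=|a_i|$. ∎

We also use the theorem of Kakutani (1941): a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

*Proof of Theorem 3.* Define the affine subspaces

$$
\mathcal F=\{q\in\mathbb R^n:\langle q,f\rangle=m(f)\text{ for all }f\in H\},\qquad
\mathcal G=\{g\in H:m(g)=1\}.
$$

Their direction spaces are $H^\perp$ and $L$. Every $q\in\mathcal F$ and $g\in\mathcal G$ satisfy $\langle q,g\rangle=1$.

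**Step 1: Reduction to basic points.** If $q\in\mathcal F$ is basic, the evaluations at the points of its support are linearly independent on $H$. Extend the support to a full set $S$. Then $m(\ell_i)=q_i$ for $i\in S$, so $R(S)=\|q\|^2$.

If $g\in\mathcal G$ is basic, no nonzero element of $L$ vanishes on the zero set of $g$. That zero set therefore contains a lean set $S$, and $C(S)=\|g\|^2$.

It suffices to find basic points with $\|q\|^2\|g\|^2\le n$.

**Step 2: Pairs with matching signs.** For $w\in(0,\infty)^n$, let $g^w$ minimize $\sum_iw_ig_i^2$ over $\mathcal G$, and let $z_w>0$ be the minimum. Put $q_i^w=w_ig_i^w/z_w$.

Optimality gives $q^w\perp L$, and $\langle q^w,g^w\rangle=1$. Hence $q^w\in\mathcal F$. The vector $(q_i^w/w_i)_i$ lies in $H$, so $q^w$ minimizes $\sum_iq_i^2/w_i$ over $\mathcal F$. Both $q^w$ and $g^w$ depend continuously on $w$, and they have the same signs.

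Let $\mathcal P(w)$ be the set of laws on the basic points of $\mathcal F$ that satisfy

$$
\mathbb Eq_i=q_i^w,\qquad\mathbb E|q_i|=|q_i^w|\qquad\text{for all }i.
$$

Define $\mathcal Q(w)$ in the same way from $\mathcal G$ and $g^w$. These sets are convex, and they are nonempty by Lemma 5. Their graphs are closed.

Draw $q$ and $g$ independently from laws in $\mathcal P(w)$ and $\mathcal Q(w)$. Almost surely, the products $q_ig_i$ are nonnegative and sum to $1$. Their squares thus sum to at most $1$, and

$$
\sum_i\mathbb Eq_i^2\ \mathbb Eg_i^2\le1. \tag{2}
$$

**Step 3: Matching the energy profiles.** For a law $\nu$ on basic points $b$, define the probability vector

$$
\pi(\nu)_i=\frac{\mathbb Eb_i^2}{\mathbb E\|b\|^2}.
$$

The denominator is positive because neither $\mathcal F$ nor $\mathcal G$ contains zero. The map $\pi$ is continuous and linear-fractional, so it maps convex sets to convex sets. Therefore

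$$
\Phi(w)=\{\pi(\nu')-\pi(\nu):\ \nu\in\mathcal P(w),\ \nu'\in\mathcal Q(w)\}
$$

has nonempty convex values. Its graph is closed because the laws range over compact simplices.

Choose $0<\alpha<\beta$ such that every nonzero entry of a basic point of $\mathcal F$ or $\mathcal G$ has modulus in $[\alpha,\beta]$. Put $\Lambda=(\beta/\alpha)^2$. Apply Kakutani's theorem on $[1,\Lambda]^n\times[-1,1]^n$ to

$$
(w,\delta)\ \mapsto\ \Big(\operatorname*{argmax}_{w'\in[1,\Lambda]^n}\langle w',\delta\rangle\Big)\times\Phi(w).
$$

We obtain $w$ and $\delta=\pi(\nu')-\pi(\nu)\in\Phi(w)$ such that $w_i=\Lambda$ whenever $\delta_i>0$, and $w_i=1$ whenever $\delta_i<0$. Let $q\sim\nu$ and $g\sim\nu'$.

We claim that $\delta=0$. Suppose otherwise. The entries of $\delta$ sum to zero, so there are $i,j$ with $\delta_i>0>\delta_j$. At both indices $q^w$ and $g^w$ are nonzero, since otherwise both profiles would vanish there. The signs of $\delta_i$ and $\delta_j$ give

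$$
\frac{\mathbb Eq_i^2}{\mathbb Eg_i^2}<\frac{\mathbb E\|q\|^2}{\mathbb E\|g\|^2}<\frac{\mathbb Eq_j^2}{\mathbb Eg_j^2}. \tag{3}
$$

On the other hand, every coordinate $l$ satisfies $\alpha|q_l^w|\le\mathbb Eq_l^2\le\beta|q_l^w|$, and the same holds for $g$. Hence

$$
\frac{\mathbb Eq_i^2}{\mathbb Eg_i^2}\ \ge\ \frac\alpha\beta\cdot\frac\Lambda{z_w}\ =\ \frac\beta\alpha\cdot\frac1{z_w}\ \ge\ \frac{\mathbb Eq_j^2}{\mathbb Eg_j^2}.
$$

This contradicts (3), so $\delta=0$.

**Step 4: Conclusion.** Let $p=\pi(\nu)=\pi(\nu')$. By (2) and Cauchy–Schwarz,

$$
1\ \ge\ \mathbb E\|q\|^2\ \mathbb E\|g\|^2\sum_ip_i^2\ \ge\ \frac1n\,\mathbb E\|q\|^2\ \mathbb E\|g\|^2.
$$

The shortest basic points of $\mathcal F$ and $\mathcal G$ therefore satisfy $\|q\|^2\|g\|^2\le n$. Step 1 completes the proof. ∎

## G Proof of Corollary 1

Apply Theorem 3 to $H_1^W\subseteq\mathbb R^N$ with $m$ equal to the mean. It gives a full set $T^+$ and a lean set $T^-$ with $\rho=R(T^+)C(T^-)\le N$.

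In Lemma 4 we then have $E_h\le NE_{h-1}+cN^{h-1}$, where $c$ depends only on $W$. Hence $E_h\le N^h(1+ch/N)$. By (1), the lean set $S=S_h^-$ satisfies

$$
\|U_S^{-1}\|^2\le n\Big(1+\frac cN\log_Nn\Big)\le C_W\,n\log n.\qquad∎
$$
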